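# A Short Proof of the Lifetime Guarantee for Variable Bit Rate Flow Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hou and Shi route time-varying traffic in an energy-constrained sensor network by solving one linear program for estimated source rates and keeping its splitting ratios fixed. They showed that this maximizes network lifetime when the estimates equal the average rates, and loses at most a fraction $\frac{2\varepsilon}{1-\varepsilon}$ of the maximum when the relative estimation error is at most $\varepsilon$. We prove both statements together by applying one elementary inequality twice, with no duality or parametric analysis. As in the original proofs, averages are time averages over the lifetimes being compared, and the solution of the linear program is taken to be acyclic. The argument covers every $0\le\varepsilon<1$ and gives the stronger bound $\frac{2\varepsilon}{1+\varepsilon}$. A two-node example shows that this bound is best possible for the algorithm.**

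***Index Terms*—Network lifetime, flow routing, variable bit rate, estimation error, wireless sensor networks.**

## I. Introduction

The nodes of a wireless sensor network spend battery energy on every bit they send or receive. The choice of routes therefore determines the *network lifetime*, which ends when some node exhausts its battery. For constant source rates, the best routes are given by a linear program (LP) [2]. For time-varying rates, Hou and Shi [6] proposed solving this LP for estimated average rates and then letting each node divide its actual traffic in the proportions found by the LP.

This paper gives a simpler proof of their performance guarantees. Suppose that the time average of each source rate is within a fraction $\varepsilon<1$ of its estimate, both over the lifetime achieved by the algorithm and over the maximum lifetime. We prove the following.

- If $\varepsilon=0$, the algorithm achieves the maximum lifetime. This is [6, Theorem 1].
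- In general, the algorithm loses at most a fraction $\frac{2\varepsilon}{1+\varepsilon}$ of the maximum lifetime, and no smaller constant is valid for all networks. This implies the bound $\frac{2\varepsilon}{1-\varepsilon}$ of [6, Theorem 2].

The proof rests on one observation: with splitting ratios held fixed, if no source rate grows by more than a factor $\lambda$, then no link rate does. We first send the true traffic through the ratios of the LP solution, which bounds the algorithm's lifetime from below. We then send the estimated traffic through the ratios of a time-averaged optimal solution, which bounds the maximum lifetime from above.

Section II sets up the model. Section III describes the algorithm and proves the observation. Section IV proves the guarantee and shows that it is tight. Section V discusses earlier work, and Section VI concludes.

## II. Network and Energy Models

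### A. Network Model

We use the model of [6]. There are $N$ aggregation and forwarding nodes (AFNs), which deliver data to a base-station $B$. Each AFN can transmit to any other AFN or to $B$. In sums at AFN $i$, the index $m$ ranges over the other AFNs, and the index $k$ ranges over the other AFNs and $B$. Inequalities between vectors are componentwise.

Given source rates $x=(x_1,\dots,x_N)\ge0$, a *flow for $x$* is a vector of link rates $f=(f_{ik})\ge0$ satisfying the flow balance equations

$$\sum_k f_{ik}=x_i+\sum_m f_{mi}\qquad(1\le i\le N).\tag{1}$$

The actual source rates form a locally integrable function $g(t)\ge0$. A *flow routing solution* is a locally integrable function $f(t)$ such that $f(t)$ is a flow for $g(t)$ at each time $t$.

### B. Energy Model

Sending a bit on link $(i,k)$ costs $c_{ik}>0$, and receiving a bit costs $\rho\ge0$. In [6], $c_{ik}$ is a constant plus a multiple of a power of the link's length, but the proof does not depend on this form. The consumption of AFN $i$ under $f$ is

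$$E_i(f)=\rho\sum_m f_{mi}+\sum_k c_{ik}f_{ik}.$$

The map $E=(E_1,\dots,E_N)$ is linear, and $f\le f'$ implies $E(f)\le E(f')$.

AFN $i$ starts with energy $e_i>0$, and $B$ has no energy constraint. The *lifetime* of a flow routing solution is the largest $\tau$ such that

$$E\left(\int_0^\tau f(t)\,dt\right)\le e.\tag{2}$$

Problem $P$ is to maximize the lifetime. As in [6], $T^*<\infty$ denotes the lifetime of an optimal solution. By continuity, every lifetime is positive, and at that time (2) holds with equality at some AFN.

## III. Flow Routing with Fixed Splitting Ratios

### A. Preliminary

Call a flow *acyclic* if its links of positive rate contain no directed cycle. Any flow can be made acyclic without changing its source rates or increasing any link rate. To do so, subtract the smallest rate on a cycle from every link of that cycle, and repeat. Each step preserves (1) and removes a link of positive rate.

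Let $\hat g\ge0$ be a nonzero vector of estimated source rates. The constant bit rate problem for $\hat g$ is the LP

$$\text{minimize } H\quad\text{subject to}\quad f\text{ is a flow for }\hat g,\quad E(f)\le He.\tag{3}$$

Its optimal value is positive, and we write it as $1/\hat T$. Let $\hat f$ be any acyclic optimal flow, so that $E(\hat f)\le e/\hat T$. Such a flow exists by the preceding paragraph.

### B. Flow Routing for Problem P

Let $f$ be an acyclic flow. Its *splitting ratios* are $p_{ik}=f_{ik}/F_i$, where $F_i=\sum_k f_{ik}$. If $F_i=0$, set $p_{iB}=1$ and set the other ratios at $i$ to zero. In either case,

$$\sum_k p_{ik}=1\qquad\text{and}\qquad p_{ik}F_i=f_{ik}.\tag{4}$$

Number the AFNs so that $f_{mi}>0$ only if $m<i$. For a vector $x$ of source rates, define link rates $h=R_f(x)$ by computing, for $i=1,\dots,N$ in turn,

$$h_{ik}=p_{ik}\Big(x_i+\sum_{m<i}h_{mi}\Big).\tag{5}$$

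For $m>i$ we have $p_{mi}=0$ and hence $h_{mi}=0$, so the sum in (5) is the entire inflow at $i$. The recursion shows that $R_f$ is a linear map.

*Algorithm 1* **(Hou and Shi [6])**: Compute $\hat f$. At each time $t$, use the link rates $R_{\hat f}(g(t))$.

In [6], this algorithm is written in terms of per-source weights $w^s$. To match the two descriptions, let $w^s$ be the image under $R_{\hat f}$ of the $s$-th unit vector. Then (5) gives $w^s_{sk}=p_{sk}$ and $w^s_{ik}=p_{ik}\sum_m w^s_{mi}$ for $i\ne s$, and linearity gives $R_{\hat f}(g(t))=\sum_s g_s(t)w^s$. These are the defining equations (8)–(15) of [6]. Acyclicity is implicit there, since a relay's outgoing weights are computed only after all its incoming weights, and data may not return to its source.

*Lemma 1:* Let $f$ be an acyclic flow for $y$, and let $x\ge0$. Then $R_f(x)$ is a flow for $x$. Moreover, if $x\le\lambda y$, then $R_f(x)\le\lambda f$.

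*Proof:* The rates $h=R_f(x)$ are nonnegative, and summing (5) over $k$ gives flow balance. If $x\le\lambda y$, then by induction on $i$,

$$h_{ik}\le p_{ik}\Big(\lambda y_i+\sum_{m<i}\lambda f_{mi}\Big)=\lambda p_{ik}F_i=\lambda f_{ik}.$$

The inequality uses (5) and the induction hypothesis. The two equalities use (1) and (4), respectively. ■

## IV. Network Lifetime with Given or Estimated Average Rate

### A. Analysis

By Lemma 1, Algorithm 1 produces a flow routing solution. Let $T$ be its lifetime, so that $T\le T^*$. Denote the average source rates up to time $\tau$ by

$$\bar g(\tau)=\frac1\tau\int_0^\tau g(t)\,dt.$$

*Theorem 1:* Let $0\le\varepsilon<1$, and suppose that

$$(1-\varepsilon)\hat g\le\bar g(\tau)\le(1+\varepsilon)\hat g\qquad\text{for }\tau=T\text{ and }\tau=T^*.\tag{6}$$

Then

$$\frac{\hat T}{1+\varepsilon}\le T\le T^*\le\frac{\hat T}{1-\varepsilon}.\tag{7}$$

In particular, $T=T^*=\hat T$ if $\varepsilon=0$, and in general

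$$\frac{T^*-T}{T^*}\le\frac{2\varepsilon}{1+\varepsilon}\le\frac{2\varepsilon}{1-\varepsilon}.$$

*Proof:* (i) Since $R_{\hat f}$ is linear, the average link rates of Algorithm 1 over $[0,T]$ are $R_{\hat f}(\bar g(T))$. By (6) and Lemma 1, these are at most $(1+\varepsilon)\hat f$. The energy spent by time $T$ is therefore at most

$$(1+\varepsilon)\,T\,E(\hat f)\le\frac{(1+\varepsilon)T}{\hat T}\,e.$$

Some AFN has spent all its energy at time $T$, so $(1+\varepsilon)T\ge\hat T$.

(ii) Average an optimal solution of $P$ over $[0,T^*]$ and cancel the cycles of the result. By (1) and (2), this gives an acyclic flow $f^*$ for $\bar g(T^*)$ with $E(f^*)\le e/T^*$. By (6), we have $\hat g\le\bar g(T^*)/(1-\varepsilon)$. Lemma 1 then shows that $R_{f^*}(\hat g)$ is a flow for $\hat g$ with

$$E\big(R_{f^*}(\hat g)\big)\le\frac{E(f^*)}{1-\varepsilon}\le\frac{e}{(1-\varepsilon)T^*}.$$

Thus $H=\frac{1}{(1-\varepsilon)T^*}$ is feasible in (3), so $\hat T\ge(1-\varepsilon)T^*$.

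Parts (i) and (ii) give (7), and hence $T/T^*\ge\frac{1-\varepsilon}{1+\varepsilon}=1-\frac{2\varepsilon}{1+\varepsilon}$. ■

Theorem 1 contains both theorems of [6]. That paper writes the average rate as $\bar g_i=E[g_i(t)]$, and its proofs use this as the identity $\int_0^\tau g_i(t)\,dt=\bar g_i\tau$ at the lifetimes under discussion. Together with its assumption $|\bar g_i-\hat g_i|\le\varepsilon\hat g_i$, this identity implies (6). The case of known averages is $\hat g=\bar g$ and $\varepsilon=0$.

For known averages, [6] invokes the identity at $\hat T$ in place of $T$. The conclusion is the same under that assumption. The computation in (i), carried out over $[0,\hat T]$, shows that (2) holds at $\hat T$, so $T\ge\hat T$. Part (ii) is unchanged.

### B. Numerical Example

For $\varepsilon=0.1$, Theorem 1 bounds the loss by $2/11\approx18.2\%$, compared with $2/9\approx22.2\%$ in [6]. The following example, which is not needed for the proof, shows that the new bound cannot be lowered for any $0<\varepsilon<1$.

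*Example 1:* Take two AFNs at the same distance from $B$, so that $c_{1B}=c_{2B}=c$. Place $B$ far enough away that $(1+\varepsilon)c_{12}\le(1-\varepsilon)c$. For $\delta>0$, let $\hat g=(\delta,1)$ and $e=(c\delta,c)$. Every flow $f$ for $\hat g$ delivers a total rate of $1+\delta$ to $B$, so

$$E_1(f)+E_2(f)=e_1+e_2+(c_{12}+\rho)f_{12}+(c_{21}+\rho)f_{21}.$$

Hence $H\ge1$ in (3), and $H=1$ is attained only by direct transmission to $B$. Thus $\hat T=1$, and Algorithm 1 uses no relaying.

Let the actual rates be constant and equal to $g=((1+\varepsilon)\delta,\ 1-\varepsilon)$. Then (6) holds, and AFN 1 fails first, at time $T=1/(1+\varepsilon)$.

Now suppose instead that AFN 1 sends all its data through AFN 2. The two batteries then last for

$$\frac{c}{(1+\varepsilon)c_{12}}\ge\frac1{1-\varepsilon}\qquad\text{and}\qquad\frac{1}{1-\varepsilon+(1+\rho/c)(1+\varepsilon)\delta},$$

respectively. Together with (7), this shows that $T^*\to1/(1-\varepsilon)$ as $\delta\to0$. Therefore $(T^*-T)/T^*\to\frac{2\varepsilon}{1+\varepsilon}$. □

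The same network shows why averages must be read as time averages. Suppose that a fair coin, tossed once, selects the constant rates $g$ or $2\hat g-g$. The expected rates are then exactly $\hat g$, yet for small $\delta$ the algorithm is not optimal on the first outcome.

## V. Related Work

The LP formulation of maximum lifetime routing goes back to Chang and Tassiulas [2]. The problem, the algorithm and the original guarantees considered here are due to Hou and Shi [6]. Hou, Shi, Pan and Midkiff [7] also handle time-varying rates through their averages, in the setting of single-session routing.

The proof in [6] has five stages:

1. It verifies flow balance source by source and computes the energy consumed.
2. It proves that the variable and constant bit rate problems have the same optimum.
3. It compares the LP optima for the true and estimated rates by parametric analysis with optimal dual solutions, treating degenerate and non-degenerate programs separately. This comparison is stated for small $\varepsilon$.
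4. It bounds $T$ on both sides in terms of $\hat T$.
5. It adds the two errors by the triangle inequality.

We retain two ideas from that proof. Part (i) of our argument is a compact form of the first half of [6, Lemma 3], and averaging an optimal solution over time comes from [6, Theorem 1]. The simplification is to apply the algorithm's own splitting rule to this averaged solution. One lemma then supplies feasibility and both lifetime bounds. The parametric analysis and the intermediate LP for the true rates disappear, and optimality for known averages needs no separate proof. We are not aware of an earlier proof of the guarantee along these lines, or of an earlier statement of the tight constant for this algorithm.

The tools themselves are classical. Splitting ratios and the linear system (5) are the routing variables and traffic equations of Gallager [5], and cycle cancellation is standard in network flow theory [1]. Linearity and monotonicity of link loads under a fixed routing are basic to work on uncertain demands, such as that of Applegate and Cohen [3]. Oriolo [9] studies more generally when capacities that support one traffic matrix also support another. We claim no novelty for Lemma 1 as a fact about flows.

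Among other lifetime results, Cassandras, Wang and Pourazarm [4] show that time-invariant routing probabilities are optimal for a fixed topology under a nonideal battery model. Lipiński [8] studies the stability of optimal routings in one-dimensional networks when data volumes and node locations change.

## VI. Conclusions

Both lifetime guarantees of Hou and Shi follow from a single comparison lemma for fixed splitting ratios, applied once to the LP solution and once to a time-averaged optimal solution. If the source rates, averaged over the two lifetimes being compared, are within a fraction $\varepsilon<1$ of their estimates, the algorithm attains at least $\frac{1-\varepsilon}{1+\varepsilon}$ of the maximum lifetime. This factor is the algorithm's exact worst-case ratio under that assumption.
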